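# Optimal sequential tests can outpace every e-process

Claude

*Autonomous unpublished manuscript*

## Abstract

Ram and Ramdas showed that first-order optimal sequential tests can be merged into one log-optimal e-process, called a WAIT e-process. We determine how far this extends beyond first order, for i.i.d. data and a simple alternative with information rate $I\in(0,\infty)$. Thresholded at $1/\alpha$, a suitable WAIT e-process needs on average at most $(1+o(1))\log\log(1/\alpha)/I$ more observations than the best level-$\alpha$ test. We construct a null for which no e-process improves on the constant $1$.

A gap already appears in Gaussian equivalence testing ($|\theta|\ge1$ against $\theta=0$ in dimension $d\ge2$), where the best constant is $\min\{d-1,2\}/4$. For $d\ge4$, an integral test identifies the attainable nondecreasing loss bounds up to $O(1)$. For $d\in\{2,3\}$, no e-process beats universal inference by more than $O(1)$ observations at all small levels. For every closed Gaussian location null in finite dimension, the best constant is at most $1/2$.

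## 1 Introduction

A sequential test is designed for one level $\alpha$. An e-process serves all levels at once, since stopping when it reaches $1/\alpha$ is a level-$\alpha$ test for each $\alpha$. Two results suggest that this flexibility is free. First, any single test is the threshold test of some e-process [RW25]. Second, Ram and Ramdas [RR26a] merge a whole family of tests $\tau_k$, of levels $\alpha_k$, into the WAIT e-process
$$M_t=\sum_k w_k\mathbf 1\{\tau_k\le t\},\qquad \sum_k w_k\alpha_k\le1,$$
and show that good weights preserve first-order optimality. They leave second-order terms open.

We ask whether a better construction could keep up with the optimal tests themselves. Write $b=\log(1/\alpha)$. Let $D_M(b)$ be $I$ times the expected number of extra observations that the threshold test of $M$ needs, compared with the best test of the same level. WAIT aggregation gives $D_M(b)\le(1+o(1))\log b$. This loss comes from a union bound over levels, so one might expect to remove it by using the i.i.d. structure.

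In general it cannot be removed, or even reduced by a constant factor. Moreover, part of it survives in a standard parametric problem. When testing $|\theta|\ge1$ against $\theta=0$ for a Gaussian mean in dimension $d\ge4$, every e-process satisfies
$$\int_1^\infty e^{-D_M(b)}\,\frac{db}{\sqrt b}<\infty ,$$
and every nondecreasing loss bound that meets this constraint is attained up to $O(1)$. The tests that no e-process can match are explicit, nested, and optimal up to $O(1)$ observations.

### Related work

The optimal first-order growth rate for i.i.d. data was found in [RR26b]. Ramdas [Ram26] and Degenne and Serré [DS26] showed that the same rate governs optimal expected sample sizes. Tests and e-processes are thus equivalent to first order. Koning and van Meer [KM26] showed that anytime validity is also free at one planned horizon. Logarithmic losses are familiar from the calibration of p-values and running maxima [SSVV11, CR26]. Those results concern transformations of a given statistic, whereas our lower bounds cover all e-processes of a fixed model.

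The closest lower bound that we know is due to Corenflos [Cor26]. He compares e-processes with the best e-variables at fixed times $t\le n$. In a Gaussian problem with a nuisance location, he finds a minimax loss of order $\log\log n$ in expected log-growth. He suggests that this order may extend to all group-invariant problems in which the invariant likelihood ratio is optimal at each horizon. Our bounds concern expected stopping times and have order $\log n$ at sample size $n$. They also give a counterexample to that suggestion. Like him, we use the idea of Koolen and Grünwald [KG22] of mixing null laws stopped at parameter-dependent random times.

Our benchmark test is an invariant sequential probability ratio test [HWG65]. Square-root terms in expected sample sizes are known to arise from tied hypotheses [DTV00]. The classical $\frac12\log b$ term of Pollak [Pol78] has a different cause from ours: it is the cost of an unknown alternative, and tests pay it too.

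### Contributions

All results are for i.i.d. data, a simple alternative and the data filtration.

1. For Gaussian equivalence testing with $d\ge2$, we prove a sharp Kraft-type inequality for the losses of an arbitrary e-process (Theorem 4.2). It gives the constant $\min\{d-1,2\}/4$ and a phase transition for universal inference between $d=3$ and $d=4$.
2. For every closed Gaussian location null in finite dimension, we halve the loss bound given by WAIT aggregation (Theorem 5.1). For each $d\ge3$, this is optimal in the worst case.
3. We construct a countable null for which WAIT aggregation has the optimal leading loss among all e-processes (Theorem 5.2).

Section 2 defines the loss, and Section 3 states the lemma behind both lower bounds. Section 4 treats equivalence testing, Section 5 treats the worst cases, and Section 6 concludes. The proofs are in the appendix.

## 2 Problem setup and the price of aggregation

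The observations $X_1,X_2,\dots$ are i.i.d. under each law $P$ in the null $\mathcal P$ and under the alternative $Q$. Stopping times refer to $\mathcal F_t=\sigma(X_1,\dots,X_t)$. An expectation $\mathbb E$ with no subscript is taken under $Q$.

**Definition 2.1.** For $b>0$, the optimal expected sample size is
$$m(b):=\inf\Big\{\mathbb E\tau:\ \sup_{P\in\mathcal P}P(\tau<\infty)\le e^{-b}\Big\}.$$

The function $m$ is nondecreasing. Running one test after another on fresh data shows that
$$m(b+c)\le m(b)+m(c).\tag{1}$$
Hence $I:=\lim_{b\to\infty}b/m(b)$ exists. We assume that $0<I<\infty$, and verify this in each model below.

An e-process is a nonnegative adapted process $M$ with $\mathbb E_PM_\sigma\le1$ for all $P\in\mathcal P$ and all finite stopping times $\sigma$. By Fatou's lemma, $\mathbb E_P[M_\sigma;\sigma<\infty]\le1$ for every stopping time. Therefore $T_b(M):=\inf\{t:M_t\ge e^b\}$ is a test of level $e^{-b}$.

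**Definition 2.2.** The *loss* of an e-process $M$ and the *price* of the testing problem are
$$D_M(b):=I\,\big(\mathbb ET_b(M)-m(b)\big)\in[0,\infty],\qquad 
\lambda:=\inf_M\ \limsup_{b\to\infty}\frac{D_M(b)}{\log b}.$$

The infimum is over all e-processes. A lower bound on $\lambda$ thus applies to every way of aggregating tests, including those that know the model and read the raw data. The construction of [RR26a] gives the baseline.

**Proposition 2.3.** *Some WAIT e-process satisfies $D_M(b)\le(1+o(1))\log b$. In particular, $\lambda\le1$.*

## 3 The Overlap Lemma

Suppose that $S_t$ is the sum of the first $t$ values of a function of the observations, and that this function is standard Gaussian in $\mathbb R^p$ under $Q$. Let $\pi$ be a probability measure on a bounded Borel set $\Theta\subset\mathbb R^p$, and let $\mu>0$. Assume that each $\theta\in\Theta$ has a null law $P_\theta\in\mathcal P$ with
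$$P_\theta(F)\ge\mathbb E[L_t^\theta;F]\quad\text{for all }t\text{ and }F\in\mathcal F_t,\qquad L^\theta_t:=e^{\theta\cdot S_t-\mu t}.\tag{2}$$
Write $Z_t(A):=\int_AL_t^\theta\,d\pi$ and $Z_t:=Z_t(\Theta)$.

**Lemma 3.1.** *Let $n_1\le\dots\le n_K$ be deterministic times. Let $A_k\subseteq\Theta$ be a random set with $\mathcal F_{n_k}\otimes\mathcal B(\Theta)$-measurable indicator, such that $\log Z_{n_k}(A_k)$ is integrable. Put*
$$J_k:=\#\{l\le k:A_l\cap A_k\neq\emptyset\},$$
*and let $H\ge1$ satisfy $\mathbb EJ_k\le H$ for all $k$. Then, for every e-process $M$ and all stopping times $T_1\le\dots\le T_K$,*
$$\sum_{k:\ \mathbb ET_k<\infty}\exp\Big\{\mathbb E\log M_{T_k}+\mathbb E\log Z_{n_k}(A_k)-\mu\,\mathbb E(T_k-n_k)^+-2Q(T_k<n_k)\log(k+1)\Big\}\le2eH.$$

In our applications, $A_k$ is the set of nulls that fit the data best at time $n_k$. If these sets rarely meet, each null can stop at the one moment when it fits best. An e-process must be valid under all these stopping rules, so the $K$ moments share one budget. A test designed for a single level faces only one of them.

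## 4 The Equivalence Testing Theorem

Let $d\ge2$, and let the observations be $\mathcal N(\theta,\mathrm{Id}_d)$ under $P_\theta$. We test
$$\mathcal P=\{P_\theta:|\theta|\ge1\}\quad\text{against}\quad Q=P_0.\tag{3}$$
Put $S_t=X_1+\dots+X_t$ and $L_t^\theta=\exp(\theta\cdot S_t-t|\theta|^2/2)$. With $\pi$ uniform on the unit sphere, define
$$\psi(x):=\log\int e^{\theta\cdot x}\,\pi(d\theta),\qquad V_t:=-\log Z_t=\frac t2-\psi(S_t).$$
Then $e^{V_t}$ is the likelihood ratio of the maximal invariant under orthogonal transformations. We first identify the optimal tests.

**Proposition 4.1.** *In problem (3), let $\gamma=\mathbb E|X_1|$. For $b\ge1$,*
$$\tfrac12m(b)=\ell(b)+O(1),\qquad \ell(b):=b+\gamma\sqrt{2b}-\frac{d-1}4\log b.$$
*In particular, $I=1/2$. For all large $b$, the test $\inf\{t:V_t\ge b\}$ has level $e^{-b}$ and mean $m(b)+O(1)$.*

A natural competitor is the universal inference e-process $U_t:=\inf_{|\theta|\ge1}1/L_t^\theta$ of [WRB20]. Our main theorem bounds every e-process and gives two matching constructions.

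**Theorem 4.2.** *In problem (3), the following statements hold.*

1. *There is a constant $C_d$ such that, for every e-process $M$ and every $B\ge1$,*
$$\boxed{\ \int_1^Be^{-D_M(b)}\,\frac{db}{\sqrt b}\ \le\ C_d\int_1^Bb^{-(d-1)/4}\,\frac{db}{\sqrt b}.\ }\tag{4}$$
2. *Universal inference has $D_U(b)=\frac{d-1}4\log b+O(1)$.*
3. *Let $g:[1,\infty)\to[0,\infty)$ be nondecreasing, with*
$$\int_1^\infty e^{-g(b)}\,\frac{db}{\sqrt b}<\infty.\tag{5}$$
*Then $D_M(b)\le g(b)+O(1)$ for an e-process of the form $M_t=c\,w(t)\,e^{V_t}\mathbf 1\{|S_t|\le t\}$, with $w$ deterministic.*

The right side of (4) stays bounded exactly when $d\ge4$. This gives the following classification.

**Corollary 4.3.** *In problem (3), the following statements hold.*

1. *The price is $\lambda=\min\{d-1,2\}/4$. Moreover, for every e-process and every $\varepsilon\in(0,\lambda)$, the set of $b\in[1,B]$ with $D_M(b)\le(\lambda-\varepsilon)\log b$ has Lebesgue measure $O(B^{1-\varepsilon}\log B)$.*
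2. *Let $d\ge4$, and let $g\ge0$ be nondecreasing. Some e-process has $D_M\le g+O(1)$ if and only if (5) holds.*
3. *For $d\in\{2,3\}$, there is a constant $C$ such that every e-process has $\limsup_{b\to\infty}\{\mathbb ET_b(M)-\mathbb ET_b(U)\}\ge-C$. For $d\ge4$, this difference tends to $-\infty$ for some e-process.*

The table lists the coefficients of $\log b$ in the loss.

| Dimension | Best e-process | Universal inference | WAIT bound (Proposition 2.3) |
|---|---|---|---|
| $d=2$ | $1/4$ | $1/4$ | $1$ |
| $d=3$ | $1/2$ | $1/2$ | $1$ |
| $d\ge4$ | $1/2$ | $(d-1)/4$ | $1$ |

The exponents have a geometric explanation. At time $t$, the best-fitting nulls form a cap of radius about $t^{-1/4}$ around the direction of $S_t$. That direction moves by one radius in about $\sqrt t$ steps, which explains the measure $db/\sqrt b$. On this scale, the cap performs a random walk in $d-1$ dimensions. The walk is transient exactly when $d\ge4$.

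### Log-growth at fixed times

The same argument applies to the criterion of [Cor26]. Restrict the null to the single orbit $\{|\theta|=1\}$. Then $e^{V_t}$ has the largest expected logarithm among e-variables at time $t$, and the minimax regret is
$$\Gamma_n:=\inf_M\max_{1\le t\le n}\big(\mathbb EV_t-\mathbb E\log M_t\big).$$

**Corollary 4.4.** *For the null $\{|\theta|=1\}$, with $Q=P_0$ and $d\ge2$, we have $\Gamma_n/\log n\to\min\{d-1,2\}/4$.*

Thus a group-invariant problem can have regret of order $\log n$, even when the group is compact.

## 5 The Worst-Case Price

Equivalence testing with $d\ge3$ has the largest price among finite-dimensional Gaussian location problems.

**Theorem 5.1.** *Let $\Theta_0\subset\mathbb R^d$ be nonempty and closed, with $0\notin\Theta_0$. For $\mathcal P=\{P_\theta:\theta\in\Theta_0\}$ and $Q=P_0$, some e-process satisfies*
$$D_M(b)\le\tfrac12\log b+O\big(\sqrt{\log b}\big).$$
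*In particular, $\lambda\le1/2$.*

Without a bound on the dimension, the leading term of Proposition 2.3 cannot be improved.

**Theorem 5.2.** *There are a countable i.i.d. null and a simple i.i.d. alternative, with observations in $\{0,1\}\times\mathbb R^{\mathbb N}$ and $I=1$, such that every e-process satisfies*
$$\boxed{\ \limsup_{b\to\infty}\frac{D_M(b)}{\log b}\ge1.\ }$$
*Hence $\lambda=1$, and a WAIT e-process attains the infimum.*

The construction uses exponentially many nulls whose log-likelihoods are independent random walks, as in the random energy model [Der81]. The leader among these walks changes after a bounded number of steps, a form of the chaos studied in [Cha14]. Each bounded increase of $b$ therefore brings a new best-fitting null.

## 6 Conclusion

For i.i.d. data and a simple alternative, the equivalence between optimal tests and e-processes can fail at order $\log\log(1/\alpha)$. The worst-case constant is $1$ in general and $1/2$ in finite-dimensional Gaussian location models.

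Our lower bounds use an alternative that is equally far from many nulls. They also cannot hold at every level, because an e-process can be tuned to any one level. We do not characterize the problems with positive price. We also do not know whether Theorem 5.1 extends to all smooth parametric models.

## A Omitted Proofs for the WAIT Bound and the Overlap Lemma

**Proof of Proposition 2.3.** Choose tests $\tau_k$ of level $e^{-k}$ with $\mathbb E\tau_k\le m(k)+1$. Let $p_k\propto1/(k\log^2(k+1))$ sum to one, and take $w_k=e^kp_k$. The aggregate is an e-process, because $\mathbb E_PM_\sigma\le\sum_kw_ke^{-k}=1$.

For large $b$, the index $k=\lceil b+\log b+3\log\log b\rceil$ has $w_k\ge e^b$, so $T_b(M)\le\tau_k$. By (1),
$$D_M(b)\le I\,(m(k-b)+1)=(1+o(1))\log b.\qquad\square$$

**Proof of Lemma 3.1.** Define
$$\omega_k(\theta):=\begin{cases}(2H)^{-1}e^{-J_k/H}\,\mathbf 1\{\theta\in A_k\},&T_k\ge n_k,\\[2pt] \frac12(k+1)^{-2},&T_k<n_k.\end{cases}$$
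This weight is $\mathcal F_{T_k}$-measurable. If $A_k$ is the $j$th set that contains $\theta$, then $J_k\ge j$. Since $\sum_{j\ge1}e^{-j/H}\le H$, we have $\sum_k\omega_k(\theta)\le1$.

Fix $\theta$ and $u\in(0,1)$. Let $\sigma_u=T_k$ for the first $k$ with $\omega_1(\theta)+\dots+\omega_k(\theta)\ge u$, and let $\sigma_u=\infty$ if there is none. This is a stopping time because the $T_k$ are ordered. Integrating $\mathbb E_{P_\theta}[M_{\sigma_u};\sigma_u<\infty]\le1$ over $u$ gives
$$\sum_k\mathbb E_{P_\theta}[\omega_k(\theta)M_{T_k};T_k<\infty]\le1.$$
Apply (2) and integrate over $\pi$ to obtain
$$\sum_{k:\ \mathbb ET_k<\infty}\mathbb E\Big[M_{T_k}\int\omega_k(\theta)L^\theta_{T_k}\,d\pi\Big]\le1.\tag{6}$$

Fix $k$ with $\mathbb ET_k<\infty$, and abbreviate $T=T_k$, $n=n_k$, $A=A_k$. The expectation $\mathbb E\log M_T$ exists in $[-\infty,\infty)$, because $\log M_T\le M_TZ_T-\log Z_T$ and the right side is integrable. Let $\bar\theta$ be the mean of the probability measure proportional to $\mathbf 1_AL_n^\theta\,d\pi$. It is bounded and $\mathcal F_n$-measurable. On $\{T\ge n\}$, Jensen's inequality gives
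$$\log Z_T(A)\ge\log Z_n(A)+\bar\theta\cdot(S_T-S_n)-\mu(T-n).$$
The middle term has mean zero on this event, by Wald's identity.

Next, (2) implies $\mathbb EL_1^\theta\le1$, so $Z$ and $\log Z$ are $Q$-supermartingales. Hence
$$\mathbb E[\log Z_T;T<n]\ge\mathbb E[\log Z_n;T<n]\ge\mathbb E[\log Z_n(A);T<n].$$
Adding the two cases and the logarithms of the scalar factors in $\omega_k$, we get
$$\mathbb E\log\int\omega_kL_T^\theta\,d\pi\ \ge\ \mathbb E\log Z_n(A)-\mu\mathbb E(T-n)^+-\log(2H)-1-2Q(T<n)\log(k+1).$$
Now apply $\mathbb EW\ge\exp(\mathbb E\log W)$ to each term of (6). $\square$

## B Omitted Proofs for Equivalence Testing

Put $\kappa=(d-1)/2$. Constants may depend on $d$, and on $g$ where it appears. The function $\psi$ is convex and $1$-Lipschitz, with $0\le\psi(x)\le|x|$. Since $e^{\psi(x)}$ is proportional to $\int_{-1}^1e^{|x|v}(1-v^2)^{\kappa-1}dv$, Laplace's method gives, uniformly in $x$,
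$$\psi(x)=|x|-\kappa\log(1+|x|)+O(1).\tag{7}$$
In particular, for $n\ge1$,
$$\mathbb E|S_n|=\gamma\sqrt n,\qquad\mathbb E\psi(S_n)=\gamma\sqrt n-\tfrac\kappa2\log n+O(1).\tag{8}$$

Let $f$ be either $\psi$ or $|\cdot|$. Then $f(x)=h(|x|^2)+O(1)$ for a concave $h$ with $0\le h'(y)\le(1+y)^{-1/2}$. For $|\cdot|$, take $h(y)=\sqrt{1+y}$. For $\psi$, take $h(y)=\sqrt{y+4\kappa^2}-\frac\kappa2\log(y+4\kappa^2)$.

Let $\tau\ge n$ be an integrable stopping time. Wald's identities give $\mathbb E[S_\tau\mid\mathcal F_n]=S_n$ and $\mathbb E[|S_\tau|^2\mid\mathcal F_n]=|S_n|^2+d\,\mathbb E[\tau-n\mid\mathcal F_n]$. By convexity of $f$ and concavity of $h$,
$$f(S_n)\le\mathbb E[f(S_\tau)\mid\mathcal F_n]\le f(S_n)+C+C\,\frac{\mathbb E[\tau-n\mid\mathcal F_n]}{1+|S_n|}.\tag{9}$$

We use three more elementary facts. First, splitting the sum at $s=8y$ and using Gaussian tails,
$$\sum_{s\ge0}Q\big(s/4-|S_s|\le y\big)\le C(1+y)\qquad(y\ge0).\tag{10}$$
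Second, for a unit vector $\theta$ and $r\ge1$, we have $\log(L_t^{r\theta}/L_t^\theta)=(r-1)\big(\theta\cdot S_t-t(r+1)/2\big)$. Thus
$$L_t^{r\theta}\le L_t^\theta\quad\text{on }\{|S_t|\le t\}.\tag{11}$$
Third, (7) gives a constant $b_0$ with $\psi(x)\ge|x|/2-b_0$. Thus $V_t\ge b_0$ implies $|S_t|\le t$.

**Lemma B.1.** *Let $f\in\{\psi,|\cdot|\}$ and $\nu_b^f:=\inf\{t:t/2-f(S_t)\ge b\}$. For $b\ge1$,*
$$\tfrac12\mathbb E\nu_b^f=b+\mathbb Ef(S_{\lfloor2b\rfloor})+O(1).$$

*Proof.* Write $\nu=\nu_b^f$, $n=\lfloor2b\rfloor$ and $W_t=t/2-f(S_t)$. Then $\nu\ge n$, and
$$W_{t+s}\ge W_t+s/2-|S_{t+s}-S_t|.\tag{12}$$
Since $b-W_n\le1+|S_n|$, (10) and (12) give $\mathbb E[\nu-n\mid\mathcal F_n]\le C(1+|S_n|)$. By (9), $\mathbb Ef(S_\nu)=\mathbb Ef(S_n)+O(1)$.

Applying (10) and (12) at the first visit of $W$ to an interval of length one shows that the expected number of visits to it is at most $C$. Therefore
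$$0\le\mathbb E(W_\nu-b)\le\sum_{t\ge0}\mathbb E\big[(W_t+\tfrac12+|X_{t+1}|-b)^+;W_t<b\big]\le C\sum_{j\ge0}\mathbb E(\tfrac12+|X_1|-j)^+\le C.$$
The identity $\nu/2=W_\nu+f(S_\nu)$ finishes the proof. $\square$

**Proof of Proposition 4.1.** Let $b\ge\max\{b_0,1\}$ and $\nu=\nu_b^\psi$. By symmetry, $P_\theta(\nu<\infty)$ is the same for all unit $\theta$. It therefore equals its $\pi$-average, which is $\mathbb EZ_\nu\le e^{-b}$. Since $|S_\nu|\le\nu$, (11) extends this bound to all $|\theta|\ge1$. By Lemma B.1 and (8), $\frac12\mathbb E\nu=\ell(b)+O(1)$.

Conversely, let $\tau$ have level $e^{-b}$ and finite mean. Then $\mathbb EZ_\tau\le e^{-b}$ and $Z_\tau\ge e^{-\tau/2}$, so
$$Q(\tau\le t)\le e^{t/2-b},\qquad\mathbb E(2b-\tau)^+\le2.\tag{13}$$
Put $n=\lfloor2b\rfloor$. The test $\tau'=\tau\vee n$ also has level $e^{-b}$. Jensen's inequality, (9) and (13) give
$$b\le\mathbb EV_{\tau'}\le\tfrac12\mathbb E\tau+1-\mathbb E\psi(S_n).$$
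By (8), $\frac12m(b)\ge\ell(b)-C$. Bounded values of $b$ are covered by monotonicity of $m$. $\square$

**Proof of Theorem 4.2, statement 1.** We apply Lemma 3.1 on the unit sphere with $\mu=1/2$. Put
$$n_k=2k^2,\qquad e_k=S_{n_k}/|S_{n_k}|,\qquad A_k=\{\theta:|\theta|=1,\ |\theta-e_k|\le k^{-1/2}\}.$$
We have $\pi(A_k)\ge k^{-\kappa}/C$, and $\theta\cdot S_{n_k}\ge(1-\frac1{2k})|S_{n_k}|$ on $A_k$. Hence
$$\mathbb E\log Z_{n_k}(A_k)\ge\gamma\sqrt2\,k-\kappa\log k-k^2-C.\tag{14}$$

We next bound the overlaps. For $4\le l<k$, write $S_{n_k}=ye_l+v$ with $v\perp e_l$. Given $\mathcal F_{n_l}$, the variables $y$ and $v$ are independent, and $v$ is centered Gaussian in $d-1$ dimensions with variance $n_k-n_l$ per coordinate. If $A_l$ meets $A_k$, then $|e_l-e_k|\le2l^{-1/2}\le1$. This gives $y\ge|S_{n_k}|/2$ and
$$|v|\le2l^{-1/2}|S_{n_k}|\le4l^{-1/2}|y|.$$
Bound the density of $v$ by its maximum, and use $\mathbb E|y|^{2\kappa}\le Cn_k^\kappa$. We obtain
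$$Q(A_l\cap A_k\ne\emptyset)\le C\Big(\frac{n_k}{l(n_k-n_l)}\Big)^\kappa\le C\Big(\frac1l+\frac1{k-l}\Big)^\kappa .$$
We may therefore take
$$H=C\sum_{k\le K}k^{-\kappa}.\tag{15}$$

Fix $u\in[0,1]$, and set $b_k=(k+1+u)^2$ and $T_k=T_{b_k}(M)$. Suppose that $\mathbb ET_k<\infty$. Then $\log M_{T_k}\ge b_k$, and (13) gives
$$Q(T_k<n_k)\le e^{-2k},\qquad\mathbb E(T_k-n_k)^+\le\mathbb ET_k-n_k+2.$$
By (14) and Proposition 4.1, the $k$th exponent in Lemma 3.1 is at least
$$\ell(b_k)-\tfrac12\mathbb ET_k-C\ge-D_M(b_k)-C'.$$
If $\mathbb ET_k=\infty$, then $e^{-D_M(b_k)}=0$. Thus $\sum_{k\le K}e^{-D_M(b_k)}\le CH$. Integrating over $u$ yields
$$\int_2^{K+2}e^{-D_M(x^2)}\,dx\le C\sum_{k\le K}k^{-\kappa}.$$
For $B\ge4$, take $K=\lceil\sqrt B\rceil-1$, so that the right side is at most $C\int_1^{\sqrt B}x^{-\kappa}dx$. Substitute $b=x^2$. The range $1\le b\le4$ is covered by $D_M\ge0$, and (4) follows. $\square$

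**Proof of statement 2.** By (11), $U_t=e^{t/2-|S_t|}$ when $|S_t|\le t$. Both quantities are below one when $|S_t|>t$. So $T_b(U)=\nu_b^{|\cdot|}$, and the claim follows from Lemma B.1, (8) and Proposition 4.1. $\square$

**Proof of statement 3.** Extend $g$ by zero to $[0,1)$, and put
$$w(x):=\frac1x\int_0^xe^{-g(a)}\,da.$$
Then $w$ is nonincreasing, $xw(x)$ is nondecreasing, and $\max\{e^{-g(x)},1/x\}\le w(x)\le1$ for $x\ge1$. Tonelli's theorem and (5) give $\int_1^\infty w(x)x^{-1/2}dx<\infty$, so $\sum_{t\ge1}w(t)/\sqrt t<\infty$. Define $M_t$ as in the statement for $t\ge1$, and set $M_0=0$.

*Validity.* It suffices to dominate each process $M_tL_t^\theta$ by a nonnegative $Q$-martingale of mean at most one. By (11), we may take $|\theta|=1$. Let
$$R_t:=\frac{w(t)\,e^{\theta\cdot S_t-\psi(S_t)}}{1+|S_t|}.$$
The mean of $R_t$ does not depend on $\theta$. Averaging over $\pi$ and using $d\ge2$, we find
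$$\mathbb ER_t=w(t)\,\mathbb E(1+|S_t|)^{-1}\le Cw(t)/\sqrt t.$$
Hence $\Sigma:=\sum_{t\ge1}R_t$ has a finite mean that does not depend on $\theta$.

Suppose that $|S_t|\le t$, and let $s$ be an integer with $0\le s\le|S_t|$. Then $w(t+s)\ge w(t)/2$. By (9), $\mathbb E[\psi(S_{t+s})\mid\mathcal F_t]\le\psi(S_t)+C$. Also,
$$\mathbb E[\log(1+|S_{t+s}|)\mid\mathcal F_t]\le\log(1+|S_t|+\sqrt{ds})\le\log(1+|S_t|)+C.$$
Jensen's inequality now gives $\mathbb E[R_{t+s}\mid\mathcal F_t]\ge R_t/C$. There are at least $(1+|S_t|)/2$ such integers $s$. Summing over them,
$$M_tL_t^\theta=c\,(1+|S_t|)R_t\,\mathbf 1\{|S_t|\le t\}\le cC\,\mathbb E[\Sigma\mid\mathcal F_t].$$
A small enough $c\in(0,1]$ therefore makes $M$ an e-process.

*Crossing time.* Let $b\ge\max\{b_0,4\}$ and $b'=b-\log(c\,w(b))$. Then
$$0\le b'-b\le\min\{g(b),\log b\}+C.$$
Since $w(t)\ge w(b)\min\{1,b/t\}\ge w(b)e^{-t/b}$, the inequality $V_t\ge b'+t/b$ implies $M_t\ge e^b$. Put $\nu=\nu_{b'}^\psi$. By (12), that inequality holds at $t=\nu+s$ whenever $s/4-|S_{\nu+s}-S_\nu|\ge\nu/b$. By (10) and Lemma B.1,
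$$\tfrac12\mathbb ET_b(M)\le\tfrac12\mathbb E\nu+C(1+\mathbb E\nu/b)\le\ell(b')+O(1)\le\ell(b)+g(b)+O(1).$$
Proposition 4.1 completes the proof. $\square$

**Proof of Corollary 4.3.** Put $\lambda_d=\min\{d-1,2\}/4$ and
$$g_0(b)=\tfrac12\log b+2\log\log(eb).$$
This function satisfies (5), so statements 2 and 3 of the theorem give $\lambda\le\lambda_d$. The right side of (4) is $O(B^{1/2-\lambda_d}\log B)$. Wherever $D_M(b)\le(\lambda_d-\varepsilon)\log b$, the left integrand is at least $B^{\varepsilon-\lambda_d-1/2}$. This proves the measure bound, and hence $\lambda\ge\lambda_d$.

For $d\ge4$, the right side of (4) is bounded, so (5) is necessary as well as sufficient. Also, $g_0(b)-D_U(b)\to-\infty$. For $d\le3$, the right integral diverges. If $D_M(b)\le\frac{d-1}4\log b-A$ for all large $b$, then (4) forces $e^A\le C_d$. Together with statement 2 of the theorem, this proves the remaining claim. $\square$

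**Proof of Corollary 4.4.** For unit $\theta$, symmetry gives $\mathbb E[L_t^\theta/Z_t]=1$, so $e^{V_t}$ is an e-variable. Any e-variable $W$ at time $t$ has $\mathbb E[WZ_t]\le1$, and hence $\mathbb E\log W\le\mathbb EV_t$.

For the lower bound, apply Lemma 3.1 with the caps above, $T_k=n_k$ and $K=\lfloor\sqrt{n/2}\rfloor$. By (8), the right side of (14) is $-\mathbb EV_{n_k}+O(1)$. With (15), this gives $Ke^{-\Gamma_n}\le C\sum_{k\le K}k^{-\kappa}$. Hence $\Gamma_n\ge(\lambda_d-o(1))\log n$.

For the upper bound, the e-process $e^{t/2-|S_t|}$ has regret $\frac{d-1}4\log t+O(1)$ at time $t$. Now take $M$ from statement 3 of Theorem 4.2 with $g=g_0$. Since $V_t<b_0$ when $|S_t|>t$, we have $(1+M_t)/2\ge w(t)e^{V_t}/C$ everywhere. So the e-process $(1+M)/2$ has regret at most $g_0(t)+C$. $\square$

## C Omitted Proof for the Finite-Dimensional Upper Bound

**Proof of Theorem 5.1.** Let $\theta_*$ be a point of $\Theta_0$ of smallest norm $a$, and put $\Theta=\Theta_0\cap\{|\theta|\le2a\}$. We write $I=a^2/2$; the bounds (17) and (18) below confirm that this is the rate. Constants may depend on $a$ and $d$.

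*Step 1: fixed horizons.* By weak compactness and dominated convergence, some probability measure $\pi_n$ on $\Theta$ maximizes $\mathbb E\log\int L_n^\theta\,d\pi$. This is the reverse information projection of [GHK24]. Define
$$\psi_n(x):=\log\int e^{\theta\cdot x-n(|\theta|^2/2-I)}\,\pi_n(d\theta),\qquad r_n:=\mathbb E\psi_n(S_n).$$
Perturbing $\pi_n$ toward a point mass and applying Fatou's lemma gives
$$\mathbb E\big[L_n^\theta e^{In-\psi_n(S_n)}\big]\le1\qquad(\theta\in\Theta).\tag{16}$$
The function $\psi_n$ is convex and $2a$-Lipschitz, with $\psi_n(0)\le0$. Comparison with the point mass at $\theta_*$ gives $r_n\ge0$. It follows that $r_n+|\psi_n(0)|\le C\sqrt n$. For $t\le n$, the martingale $G_t^n:=\mathbb E[\psi_n(S_n)\mid\mathcal F_t]$ therefore satisfies
$$|G_t^n|\le2a|S_t|+C\sqrt n,\qquad|G_t^n-G_{t-1}^n|\le C(1+|X_t|).$$

*Step 2: the e-process.* For $1\le t\le n$, put
$$F_t^n:=It-G_t^n-3a(n-t)|S_t|/t,\qquad M_t^n:=e^{F_t^n}\,\mathbf 1\{|S_t|\le at/2\}.$$
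Set $M_t^n=0$ at other times. For $\theta\in\Theta$, let $\Lambda_t^\theta$ be the conditional expectation given $\mathcal F_t$ of the variable in (16). For $\theta\notin\Theta$, set $\Lambda^\theta=0$. By Jensen's inequality, for $\theta\in\Theta$ and $t\le n$,
$$\log\Lambda_t^\theta\ge\log L_t^\theta+It-G_t^n-(n-t)(|\theta|^2/2-I).$$
Take $\theta\in\Theta_0$ with $|\theta|=a+u$, and suppose that $M_t^n>0$. There are two cases.

- If $u\le2|S_t|/t$, then $\theta\in\Theta$ and $|\theta|^2/2-I\le3a|S_t|/t$. Hence $M_t^nL_t^\theta\le\Lambda_t^\theta$.
- Otherwise, $\log(L_t^\theta/L_t^{\theta_*})\le(2a+u)(|S_t|-tu/2)\le0$. The first case, applied to $\theta_*$, gives $M_t^nL_t^\theta\le\Lambda_t^{\theta_*}$.

Thus $M^nL^\theta\le\Lambda^\theta+\Lambda^{\theta_*}$, and $M^n/2$ is an e-process. So is $\tilde U_t:=e^{It-a|S_t|}$, since it is dominated by the $P_\theta$-supermartingale $\exp(It-a\,\theta\cdot S_t/|\theta|)$. With $p_k$ as in the proof of Proposition 2.3, define the e-process
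$$M:=\tfrac12\tilde U+\tfrac14\sum_{k\ge1}p_kM^{k^2}.$$

*Step 3: a time window.* Fix a large $b$, and put $\delta=\sqrt{b\log b}$ and $\nu=T_{b+1}(\tilde U)$. For a large constant $A_0$, the event
$$\Omega_b:=\Big\{\max_{t\le2b/I}|S_t|\le A_0\delta\Big\}$$
has $Q(\Omega_b^c)\le b^{-2}$. Gaussian tails give $\mathbb E\nu^2\le Cb^2$, so $\mathbb E[\nu;\Omega_b^c]\le C$.

Let $n_0=\lfloor b/I-A\delta\rfloor$, and let $n=k^2$ be the smallest square that is at least $b/I+A\delta$. Then $n-n_0=O(\delta)$. Put
$$b':=b+\log(4/p_k)=b+\tfrac12\log b+O(\log\log b).$$
If the constant $A$ is large enough, then on $\Omega_b$ we have
$$\nu\le n,\qquad F^n_{n_0}<b'\le F_n^n,\qquad L_{n_0}^{\theta_*}\ge b^2e^{-b}.$$

*Step 4: the crossing time of $M$.* Let $T$ be the first $t\in[n_0,n]$ with $F_t^n\ge b'$, and let $T=n$ if there is none. On $\Omega_b$ we have $|S_T|\le aT/2$, and so $M_T\ge e^b$. Hence $T_b(M)\le T+\nu\mathbf 1_{\Omega_b^c}$.

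On $\Omega_b$, the increments of $F^n$ in the window are at most $C(1+|X_t|)$. There we have $F_T^n\le b'+C(1+\max_{t\le n}|X_t|)$. Also, $F_T^n$ has $L^2$ norm $O(b)$, so $\Omega_b^c$ contributes $O(1)$ to its mean. Therefore $\mathbb EF_T^n\le b'+C\sqrt{\log b}$.

Optional stopping gives $\mathbb EG_T^n=r_n$. Moreover, $\mathbb E[(n-T)|S_T|/T]\le C\delta/\sqrt b=C\sqrt{\log b}$. The definition of $F^n$ now yields
$$I\,\mathbb ET_b(M)\le b+r_n+\tfrac12\log b+C\sqrt{\log b}.\tag{17}$$

*Step 5: a lower bound for every test.* Let $\tau$ have level $e^{-b}$. Then $\tau\wedge\nu$ has level $2e^{-b}$. The bound on $L_{n_0}^{\theta_*}$ gives $Q(\tau\wedge\nu\le n_0)\le3b^{-2}$. So $\tau':=(\tau\wedge\nu)\vee n_0$ has level $2e^{-b}$ and satisfies
$$\mathbb E\tau'\le\mathbb E\tau+1,\qquad\mathbb E(\tau'-n)^+\le\mathbb E[\nu;\Omega_b^c]\le C.$$
On $\Theta$ we have $0\le|\theta|^2/2-I\le3I$. By Jensen's inequality,
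$$\log2-b\ge\mathbb E\log\int L_{\tau'}^\theta\,d\pi_n\ge-I\,\mathbb E\tau'+\mathbb E\psi_n(S_{\tau'})-3I\,\mathbb E(\tau'-n)^+ .$$
Convexity gives $\mathbb E\psi_n(S_{\tau'})\ge\mathbb E\psi_n(S_{n_0})$. Since $S_{n_0}$ has the law of $\sqrt{n_0/n}\,S_n$, the latter is at least $r_n-C(\sqrt n-\sqrt{n_0})$. We conclude that
$$I\,m(b)\ge b+r_n-C\sqrt{\log b}.\tag{18}$$
Subtracting (18) from (17) proves the theorem. $\square$

## D Omitted Proof for the Optimality of WAIT Aggregation

Let $\bar\Phi$ be the standard normal tail. We use the standard facts
$$\bar\Phi(x)\asymp x^{-1}e^{-x^2/2}\quad(x\ge1),\qquad\bar\Phi(y)\le\bar\Phi(x)\,e^{-(y^2-x^2)/2}\quad(0\le x\le y).\tag{19}$$

**Proof of Theorem 5.2.** *Step 1: the model.* Put $s_j=2^{-j}$ and $I_j=1-s_j^2/2$ for $j\ge1$. The integers $N_1,N_2,\dots$ will be chosen in turn. An observation consists of a bit $\chi$ and real coordinates $\xi^{j,i}$, for $j\ge1$ and $i\le N_j$. These are independent under every law considered.

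- Under $Q$, we have $\chi=1$, and all $\xi^{j,i}$ are standard normal.
- Under the null law $P_{j,i}$, we have $\chi=1$ with probability $e^{-I_j}$. The coordinate $\xi^{j,i}$ is $\mathcal N(s_j,1)$, and the other coordinates are standard normal.

Let $S_t^{j,i}$ be the partial sums of $\xi^{j,i}$, and put $L_t^{j,i}=\exp(s_jS_t^{j,i}-t)$. For $F\in\mathcal F_t$,
$$P_{j,i}\big(F\cap\{\chi_1=\dots=\chi_t=1\}\big)=\mathbb E[L_t^{j,i};F].\tag{20}$$
Jensen's inequality and Wald's identity give $m(b)\ge b$. Rejecting when the first $\lceil2b\rceil$ bits all equal one gives $m(b)\le2b+1$.

Fix $j$, and write $s=s_j$ and $N=N_j$. From now on, constants may depend on $j$ and $N_1,\dots,N_{j-1}$. They do not depend on $N_j,N_{j+1},\dots$ or on the e-process. We take $N$ large.

Define $z$ by $\bar\Phi(z)=1/N$. Let $n_1<\dots<n_K$ be the integers $n$ with $2z\le s\sqrt n\le3z$. Then $n_k\asymp K$, and $K\to\infty$ with $N$. For such $n$, put
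$$\beta(n):=n-sz\sqrt n+\log N=I_jn+\tfrac12(s\sqrt n-z)^2+\log z+O(1),$$
where the second form follows from (19). The function $\beta$ increases on this range. Since $\frac12(s\sqrt n-z)^2\le\frac29s^2n$ and $I_{j+1}-I_j=\frac38s^2$, we have
$$I_jn\le\beta(n)\le I_{j+1}n,\qquad e^{-I_jn}\,\bar\Phi(s\sqrt n-z)\le Ce^{-\beta(n)}.\tag{21}$$

*Step 2: fast tests.* Fix $n\in\{n_1,\dots,n_K\}$. Let $y_t=st/2-c_0$, where $c_0=sn/2-z\sqrt n\in[0,sn/2]$. Let $\tau$ be the first $t\ge n$ at which all of the following hold:
$$\chi_1=\dots=\chi_t=1,\qquad\max_iS_t^{j,i}\le y_t,\qquad S_t^{l,i}\le(1-I_{j+1})t\ \text{ for all }l<j\text{ and all }i.$$
For $l\ne j$, we have $P_{l,i}(\tau=t)\le e^{-I_{j+1}t}$. This follows from the first condition when $l>j$, and from the third condition and (20) when $l<j$. The ratio $(st-y_t)/\sqrt t$ is nondecreasing for $t\ge n$, so
$$P_{j,i}(\tau=t)\le e^{-I_jt}\,\bar\Phi\big((st-y_t)/\sqrt t\big)\le e^{-I_jt}\,\bar\Phi(s\sqrt n-z).$$
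Summing over $t\ge n$ and using (21), we see that $\tau$ has level $Ce^{-\beta(n)}$.

The ratio $y_t/t$ is nondecreasing, so $y_t/\sqrt t\ge z\sqrt{t/n}$ for $t\ge n$. A union bound and (19) give
$$Q(\tau>t)\le e^{-s^2(t-n)/18}+(N_1+\dots+N_{j-1})\,e^{-(1-I_{j+1})^2t/2}.$$
Hence $\mathbb E\tau\le n+C$. Set $R=\sqrt{\log K}$ and $b_k=\beta(n_k)+R$. By (1) and the bound $m(c)\le2c+1$,
$$m(b_k)\le n_k+2R+C.\tag{22}$$

*Step 3: the likelihood of the leader.* By (20), condition (2) holds with $\mu=1$, $S_t=(S_t^{j,i})_{i\le N}$, and $\Theta$ the set of standard basis vectors of $\mathbb R^N$ multiplied by $s$. Let $\pi$ be uniform. Let $i_k$ be the index of the largest coordinate of $S_{n_k}$, and let $A_k$ be the corresponding singleton. With $\zeta_k:=\max_iS_{n_k}^{j,i}/\sqrt{n_k}$,
$$\log Z_{n_k}(A_k)=-\beta(n_k)+\eta_k,\qquad\eta_k:=s\sqrt{n_k}\,(\zeta_k-z).\tag{23}$$
For $0\le u\le z$, (19) gives
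$$Q(\zeta_k\le z-u)\le\exp(-N\bar\Phi(z-u))\le\exp(-e^{zu/2}).$$
Also, $\mathbb E\zeta_k^-\le2^{1-N}$. Hence $\mathbb E(z-\zeta_k)^+\le C/z$, and so $\mathbb E\eta_k^-\le C$.

*Step 4: leaders rarely repeat.* Define $z'$ by $\bar\Phi(z')=(\log K)/N$. Then $Q(\zeta_k<z')\le1/K$. Also $z'/z\to1$ as $N\to\infty$, so $z'^2/n_k\ge s^2/10$.

For $l<k$, the standardized values of one coordinate at times $n_l$ and $n_k$ have correlation $\varrho=\sqrt{n_l/n_k}$. If $i_l=i_k$ and both maxima are at least $z'$, then for some coordinate these two values sum to at least $2z'$. We have $(1-\varrho)/(1+\varrho)\ge(k-l)/(4n_k)$, so (19) gives
$$Q(i_l=i_k)\le\frac2K+N\bar\Phi\Big(z'\sqrt{\tfrac2{1+\varrho}}\Big)\le\frac2K+e^{-s^2(k-l)/80}\log K.$$
We may therefore take $H=C\log K$ in Lemma 3.1.

*Step 5: early crossings are rare.* Let $M$ be any e-process, and let $T_k=T_{b_k}(M)$. The process $e^{I_jt}Z_t$ is a $Q$-martingale, so
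$$\mathbb E\big[Z_{n_k}e^{I_j(n_k-T_k)};T_k<n_k\big]=\mathbb E[Z_{T_k};T_k<n_k]\le e^{-b_k}.$$
By (23) and $Z_{n_k}\ge Z_{n_k}(A_k)$, this implies
$$\mathbb E\big[e^{R+\eta_k+I_j(n_k-T_k)};T_k<n_k\big]\le1.$$
Using $x\le e^x$, we obtain
$$R\,Q(T_k<n_k)+I_j\,\mathbb E(n_k-T_k)^+\le1+\mathbb E\eta_k^-\le C.\tag{24}$$

*Step 6: conclusion.* By (23), (24) and $R^2=\log K$, the $k$th exponent in Lemma 3.1 is at least $n_k-\mathbb ET_k-CR$. Hence
$$\sum_{k\le K}e^{\,n_k-\mathbb ET_k}\le Ce^{CR}\log K.$$
Some $k$ therefore has $\mathbb ET_k-n_k\ge\log K-CR$. By (22), this index satisfies
$$\mathbb ET_{b_k}(M)-m(b_k)\ge\log K-C\sqrt{\log K}.$$

We have $\log b_k=\log K+O(1)$ uniformly in $k$. Using (21) and (22), choose $N_j$ so large that, for all $k\le K$,
$$b_k\ge j,\qquad \log K-C\sqrt{\log K}\ge(1-1/j)\log b_k,\qquad m(b_k)\le(1+1/j)\,b_k/I_j.$$
This choice depends neither on $M$ nor on the later block sizes, so it can be made for $j=1,2,\dots$ in turn. The last inequality and $m(b)\ge b$ give $I=1$. For every e-process and every $j$, there is then some $b\ge j$ with $D_M(b)\ge(1-1/j)\log b$. Proposition 2.3 supplies the matching upper bound. $\square$
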